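# Facets and separation on one and several clusters for the hyper-rectangular clustering problem with outliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Marenco gave sufficient conditions for an inequality on one cluster and one coordinate to induce a facet of the hyper-rectangular clustering polytope. We give necessary and sufficient conditions for inequalities on one cluster and any number of coordinates, and in one coordinate we list the facets in closed form. We then construct exponentially many facets that couple several clusters. We show that the valid inequalities on two clusters can be separated in polynomial time in arbitrary dimension, provided that a further cluster is available, and that separation is NP-hard for three clusters. We also prove that the clustering problem is polynomial in every fixed dimension.

KEYWORDS: clustering, integer programming, facets, separation

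## 1 Introduction

Let $\mathcal X=\{x^1,\dots,x^n\}\subseteq\mathbb R^d$, and let $p\ge1$ and $q\ge0$ be integers. The *span* of a set of points is the sum of the $d$ side lengths of the smallest axis-parallel box containing it, and the empty set has span zero. The *hyper-rectangular clustering problem with axis-parallel clusters and outliers* asks to discard at most $q$ points and to divide the others into at most $p$ clusters of minimum total span. Each cluster is then described by one interval per coordinate, which makes the model attractive for explainable clustering.

Marenco [15] proposed a mixed integer program for this problem and began the study of its polytope. For $p\ge2$, he characterized the valid inequalities of the form
$$\alpha r_{tc}-\beta l_{tc}+\delta\ \ge\ \sum_{i=1}^n\gamma_iz_{ic},\qquad \alpha,\beta,\gamma\ge0, \tag{1}$$
where $z_{ic}$ assigns $x^i$ to the cluster $c$ and $[l_{tc},r_{tc}]$ is the extent of this cluster in the coordinate $t$. He separated them by a linear program with $O(n^2)$ constraints. His facet theorem [15, Theorem 4] gives sufficient conditions for a particular choice of $\gamma$ to induce a facet. He left open both the study of inequalities on more than one cluster and the complexity of the problem in fixed dimension. Later exact algorithms use branch and price [7] and adaptive sampling [8].

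The closest subsequent work is by Niu, Dey, Günlük, and Lee [16]. They study the *boxing set*, which models a single cluster with a single continuous variable for its span. They give a compact extended formulation, prove that facets have laminar bases of tight sets and arise by sequential lifting, and describe all facets for $d=1$. In the variables of [15], their inequalities give the same weight to all $2d$ bounds of the box. We shall see that, for generic data, no such inequality with $\gamma\ne0$ induces a facet of the clustering polytope. Related convexification results concern mixing sets [3, 12, 14] and disjunctive submodular functions [18].

In this work we prove the following results.

- For $p\ge2$ and $q\ge1$, we characterize the facets on one cluster, with any number of coordinates and arbitrary weights (Lemma 1 and Theorem 2). For the family (1) the characterization is an explicit list (Theorem 4), which can be exponentially longer than the one in [15].
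- For $q\ge 1$ and every $k$ with $2\le k\le p-2$, we combine $k$ facets on one cluster into a facet on $k$ clusters (Theorem 5). We know of no earlier family of this kind.
- We determine for which numbers of clusters and coordinates separation is polynomial, unless P = NP (Theorems 6 and 7). In arbitrary dimension the boundary lies between two and three clusters.

Section 2 settles the complexity in fixed dimension. Section 3 recalls the formulation and relates its facets to those of its projections. Sections 4 and 5 treat inequalities on one and on several clusters, respectively. Section 6 deals with separation, and Section 7 contains concluding remarks. We write $[m]=\{1,\dots,m\}$, $[m]_0=\{0,\dots,m\}$, $s^+=\max\{s,0\}$, and $\gamma(S)=\sum_{i\in S}\gamma_i$. We also set $X_t=\{x_t:x\in\mathcal X\}$, $\min_t=\min X_t$, and $\max_t=\max X_t$.

## 2 Computational complexity

The problem is NP-hard in general and polynomial for $d=1$ [15], and the same paper asks whether it is NP-hard in some fixed dimension. Unless P = NP, it is not. We use dynamic programming over axis-parallel cuts, as is done for explainable clustering in [5]. A similar splitting argument appears for sums of radii in [9], and related planar enclosure problems are solved in [1, 2]. We may assume $p,q\le n$.

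**Theorem 1** *For every fixed $d$, an optimal clustering can be found with $O(n^{2d+1}p^2(q+1)^2)$ arithmetic operations.*

*Proof.* A *cell* is a product of $d$ closed intervals, the $t$-th one having its endpoints in $X_t$. There are at most $n^{2d}$ cells. A *cut* of a cell $R$ divides it into two smaller cells $R',R''$ by removing the open slab between two consecutive values of some $X_t$.

For $k\in[p]_0$ and $j\in[q]_0$, let $\mathrm{opt}(R,k,j)$ be the optimal value for $\mathcal X\cap R$ with at most $k$ clusters and $j$ outliers, or $+\infty$ if there is no solution. We claim that it is the least of the following numbers:

- (a) $0$, if $|\mathcal X\cap R|\le j$;
- (b) the span of $\mathcal X\cap R$, if $k\ge1$;
- (c) $\mathrm{opt}(R',k',j')+\mathrm{opt}(R'',k-k',j-j')$, for each cut of $R$, $k'\in[k]_0$, and $j'\in[j]_0$.

Each finite candidate is the value of a feasible solution. Conversely, take an optimal solution. If all its clusters are empty, then (a) applies. If some cut divides no cluster, then a candidate in (c) is at most the optimum. Otherwise, in every coordinate, every gap between consecutive values within $R$ is spanned by some cluster. The total span is then at least the sum of the side lengths of $R$, so (b) is at most the optimum. This proves the claim.

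There are $O(n^{2d}p(q+1))$ states, and each takes $O(np(q+1))$ operations. □

## 3 Integer programming formulation

From now on we assume, as in [15], that $\min_t<\max_t$ for every $t$. The formulation in [15] minimizes $\sum_{c,t}(r_{tc}-l_{tc})$ subject to the following constraints, for $i\in[n]$, $c\in[p]$, and $t\in[d]$:
$$\begin{gathered}
\sum_{c=1}^p z_{ic}\le1,\qquad \sum_{c=1}^p\sum_{i=1}^n z_{ic}\ge n-q,\qquad z_{ic}\in\{0,1\},\\
l_{tc}\le{\max}_t-({\max}_t-x^i_t)z_{ic},\qquad r_{tc}\ge{\min}_t+(x^i_t-{\min}_t)z_{ic},\\
{\min}_t\le l_{tc}\le r_{tc}\le{\max}_t .
\end{gathered}$$

**Definition 1** *The polytope $\mathcal P(\mathcal X,p,q)$ is the convex hull of the feasible solutions. We set $\mathcal Q_k=\mathcal P(\mathcal X,k,n)$ and $\mathcal Q=\mathcal Q_1$.*

We identify points with their indices. A *box* is a vector $b=(l,r)\in\mathbb R^{2d}$ with $\min_t\le l_t\le r_t\le\max_t$ for all $t$, and $B$ is the polytope of all boxes. For nonempty $S\subseteq[n]$, let $b(S)$ be the smallest box containing $S$. A *configuration* is a pair $(S,b)$ in which the box $b$ contains the possibly empty set $S$. The *sides* of $\mathcal X$ are the $2d$ sets $\{i:x^i_t=\min_t\}$ and $\{i:x^i_t=\max_t\}$.

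A feasible solution of $\mathcal Q_k$ consists of $k$ configurations with disjoint sets. This polytope is full-dimensional, since it contains $\{0\}\times B^k$ and any single $z$-variable can be set to one. The next lemma reduces the study of inequalities on $k<p$ clusters to $\mathcal Q_k$.

**Lemma 1** *Let $1\le k<p$. An inequality on the clusters $1,\dots,k$ is valid for $\mathcal P(\mathcal X,p,q)$ if and only if it is valid for $\mathcal Q_k$. Suppose that it is valid, that $q\ge1$, and that it is not a multiple of $\sum_{c\le k}z_{ic}\le1$ for any $i$. Then it induces a facet of $\mathcal P(\mathcal X,p,q)$ if and only if*

- *(a) it induces a facet of $\mathcal Q_k$, and*
- *(b) either $p\ge k+2$, or for each side some feasible solution of $\mathcal Q_k$ satisfies it with equality and leaves at most $q$ points of that side unassigned.*

*Proof.* A solution of $\mathcal Q_k$ extends to $\mathcal P(\mathcal X,p,q)$ by giving its unassigned points to any cluster $c>k$ with the largest box. Hence $\mathcal Q_k$ is a projection of $\mathcal P(\mathcal X,p,q)$, and the first statement follows.

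Let $F$ and $F'$ be the induced faces of $\mathcal P(\mathcal X,p,q)$ and $\mathcal Q_k$. The former polytope is full-dimensional for $p\ge2$ and $q\ge1$ [15, Theorem 2]. If $F$ is a facet, then it satisfies only one equation up to scaling, and so does $F'$. This gives (a). Condition (b) holds too, since otherwise $F$ satisfies $l_{tp}=\min_t$ or $r_{tp}=\max_t$ for some $t$.

Assume now (a) and (b), take an equation satisfied by $F$, and let $c>k$. For each $i$, some solution in $F'$ leaves $i$ unassigned. Extend it using the cluster $c$, and then discard $i$. Only $z_{ic}$ changes, so its coefficient is zero.

Next, $F$ contains a solution in which $c$ has the largest box and no point with $x^i_t=\max_t$. If $p\ge k+2$, we obtain it by extending with another cluster. Otherwise we use (b) and discard the unassigned points of that side. In this solution $r_{tc}$ can be decreased slightly, so its coefficient is zero. The same holds for $l_{tc}$.

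The equation thus involves only the first $k$ clusters and holds on $F'$. By (a), it is a multiple of the given one. □

## 4 Valid inequalities on one cluster

In this section we omit the cluster index. An arbitrary inequality on one cluster reads
$$H(l,r):=\sum_{t=1}^d(\alpha_tr_t-\beta_tl_t)+\delta\ \ge\ \sum_{i=1}^n\gamma_iz_i. \tag{2}$$
We call it *standard* if $\alpha,\beta,\gamma\ge0$, $(\alpha,\beta)\ne0$, and $\gamma\ne0$.

Every facet of $\mathcal Q$ is induced by a standard inequality or by a constraint of $[0,1]^n\times B$. Indeed, if a valid inequality has $\gamma_i<0$, $\alpha_t<0$, or $\beta_t<0$, then its face satisfies $z_i=0$, $r_t=\max_t$, or $l_t=\min_t$, respectively. If $\gamma=0$ or $(\alpha,\beta)=0$, then it is implied by the constraints of $B$ or of $[0,1]^n$.

Fix a valid standard inequality, and let $N=\{i:\gamma_i>0\}$ and $Z=\{b\in B:H(b)=0\}$. A box variable is *active* if its coefficient is nonzero. Let $\nu$ be the number of active variables, and let $\bar b\in\mathbb R^\nu$ be the restriction of $b\in\mathbb R^{2d}$ to them.

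A configuration is *tight* if it satisfies (2) with equality. A *tight set* is a nonempty $S\subseteq N$ with $H(b(S))=\gamma(S)$. The inequality is *saturated* if every point belongs to the set of some tight configuration, and every inactive $r_t$ (resp. $l_t$) differs from $\max_t$ (resp. $\min_t$) in some tight configuration.

Let $W\subseteq\mathbb R^N\times\mathbb R^\nu\times\mathbb R$ be spanned by the vectors $w(S)=(\mathbf 1_S,\bar b(S),1)$ for tight sets $S$ and the vectors $(0,\bar b,1)$ for $b\in Z$.

**Lemma 2** *A valid standard inequality induces a facet of $\mathcal Q$ if and only if it is saturated and $\dim W=|N|+\nu$.*

*Proof.* If it is not saturated, then a single variable is constant on its face, and this equation is not a multiple of (2).

Assume it is saturated. A configuration stays tight if we remove a point outside $N$ or move an inactive variable outwards. Hence an equation satisfied by the face has zero coefficients on all these variables. For a tight configuration $(S,b)$, either $S\cap N=\emptyset$ and $b\in Z$, or $S\cap N$ is a tight set and $\bar b=\bar b(S\cap N)$. The equations of the face therefore form the orthogonal complement of $W$, which has dimension $|N|+\nu+1-\dim W$. □

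Two sets *cross* if they intersect and neither contains the other. A family without crossing pairs is *laminar*. Let $\mathcal L$ be an inclusion-wise maximal laminar family of tight sets. The *children* of $S\in\mathcal L$ are its maximal proper subsets in $\mathcal L$, and $S^\circ$ is the set of elements of $S$ lying in no child.

If $S^\circ=\emptyset$, we say that $S$ is *split*. It then has children $S_1,\dots,S_m$ with $m\ge2$, and we define its *gap vector* as
$$g(S)=\frac{b(S_1)+\dots+b(S_m)-b(S)}{m-1}.$$
This is an affine combination and all the sets are tight, so $H(g(S))=0$.

**Theorem 2** *A valid standard inequality (2) induces a facet of $\mathcal Q$ if and only if*

- *(a) it is saturated,*
- *(b) $|S^\circ|\le1$ for every $S\in\mathcal L$, and*
- *(c) the set $\{\bar g(S):S\in\mathcal L\text{ split}\}\cup\{\bar b:b\in Z\}$ contains $\nu$ affinely independent vectors.*

*For $q\ge1$ and $p\ge3$, the same conditions characterize when it induces a facet of $\mathcal P(\mathcal X,p,q)$. For $q\ge1$ and $p=2$, condition (b) of Lemma 1 must be added.*

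The two claims below follow the uncrossing method (see [13]). For the boxing set, they and the necessity of (b) are proved in [16].

*Proof.* **Claim 1: If two tight sets $S,T$ intersect, then $S\cup T$ and $S\cap T$ are tight and $w(S)+w(T)=w(S\cup T)+w(S\cap T)$.** The vector $b(S)+b(T)-b(S\cup T)-b(S\cap T)$ has nonnegative $r$-entries and nonpositive $l$-entries. Hence
$$\gamma(S)+\gamma(T)=H(b(S))+H(b(T))\ge H(b(S\cup T))+H(b(S\cap T))\ge\gamma(S\cup T)+\gamma(S\cap T).$$
Equality holds throughout, so both sets are tight and the active entries of that vector vanish. ◇

**Claim 2: For every tight set $S$, the vector $w(S)$ is spanned by $\{w(T):T\in\mathcal L\}$.** Otherwise, take a counterexample $S$ crossing the fewest members of $\mathcal L$. By maximality it crosses some $T\in\mathcal L$. A member of $\mathcal L$ crossing $S\cap T$ lies inside $T$, and a member crossing $S\cup T$ contains $T$ or is disjoint from it. In each case this member crosses $S$. Since $T$ crosses neither $S\cap T$ nor $S\cup T$, neither set is a counterexample. This contradicts Claim 1. ◇

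By Lemma 2 we may assume (a). Every element of $N$ then lies in a maximal tight set. By Claim 1, such a set crosses no tight set, so it belongs to $\mathcal L$. The nonempty sets $S^\circ$ therefore partition $N$.

Subtract from each $w(S)$, $S\in\mathcal L$, the vectors $w(S')$ of its children. This triangular transformation preserves the span. For a split set the result is $-(m-1)(0,\bar g(S),1)$, and for any other set its first block is $\mathbf 1_{S^\circ}$. By Claim 2, $\dim W$ equals the number of nonsplit sets plus the maximum number of affinely independent vectors in the set in (c).

The first term is at most $|N|$, with equality exactly under (b). The second is at most $\nu$, because these vectors lie on the hyperplane $H=0$ of $\mathbb R^\nu$. Lemmas 1 and 2 complete the proof. □

For example, let $x^1,\dots,x^{2d+1}$ be the lattice path that takes two unit steps in the direction $1$, then two in the direction $2$, and so on. The inequality $\sum_t(r_t-l_t)+1\ge\sum_iz_i$ is valid, and the singletons and prefixes form a maximal laminar family of tight sets. The gap vectors are $(x^{i+1},x^i)$ for $i\in[2d]$. In a dependence among them with multipliers $c_i$, the difference $l-r$ gives $c_{2t-1}+c_{2t}=0$, and then $r_t$ gives $c_{2t}=0$. Thus we obtain a facet involving every variable of the cluster.

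For almost all point sets, and $Z=\emptyset$, conditions (b) and (c) reduce to a count.

**Corollary 1** *Suppose that the $nd$ numbers $x^i_t$ are algebraically independent over $\mathbb Q$. A valid standard inequality with $Z=\emptyset$ induces a facet of $\mathcal Q$ if and only if it is saturated and $|\mathcal L|=|N|+\nu$. No standard inequality with $\alpha=\beta=\mathbf 1$ induces a facet.*

*Proof.* The $r_t$-entry of $g(S)$ is the average of $x^i_t$ over the points $i$ that maximize the coordinate $t$ in a child of $S$ but not in $S$. The $l_t$-entry is analogous. Keep these index sets and replace the data $x$ by indeterminates $\xi$. This gives rational linear maps $g_S(\xi)$ and affine functions $\eta_S(\xi)=H(g_S(\xi))$ with $\eta_S(x)=0$.

We first show that the gradients $\nabla\eta_S$ are linearly independent. The members of $\mathcal L$ containing $i$ form a chain, so $\xi^i_t$ occurs in at most one $r_t$-entry and at most one $l_t$-entry. It therefore has a nonzero coefficient in at most two functions $\eta_S$, with opposite signs if there are two.

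Suppose that $\sum c_S\nabla\eta_S=0$ with some $c_S>0$. By this sign pattern, the terms with $c_S>0$ cancel among themselves. So $\sum_{c_S>0}c_S\eta_S$ is constant, and hence zero. But if all the $\xi^j$ are set equal to one point $x^i$ with $i\in N$, then every $\eta_S$ takes the value $H(x^i,x^i)\ge\gamma_i>0$, a contradiction.

Suppose now that the vectors $(\bar g(S),1)$ are linearly dependent. By algebraic independence, there are rational polynomials $c_S$, not all zero at $x$, with $\sum c_S(\xi)(\bar g_S(\xi),1)\equiv0$. Then $\sum c_S\eta_S\equiv0$, and differentiating at $x$ gives $\sum c_S(x)\nabla\eta_S=0$, which is impossible. Hence there are at most $\nu$ split sets, with equality exactly under (c). The first statement follows from the count in the proof of Theorem 2.

If $\alpha=\beta=\mathbf 1$, then validity gives $\delta>0$, so $Z=\emptyset$. For two split sets $S\ne T$, the rational linear form $\eta_S-\eta_T$ would vanish at $x$ and hence identically, contradicting the independence of the gradients. So there is at most one split set, whereas $\nu=2d\ge2$. □

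The last statement shows that, for generic data, the nontrivial facets of the boxing set [16] never give facets of the clustering polytope.

We now make the characterization explicit for the family (1). Fix $t\in[d]$, choose $m\ge1$ points, and relabel them as $1,\dots,m$ so that the values $y_j=x^j_t$ are nondecreasing. Consider
$$\alpha r_t-\beta l_t+\delta\ \ge\ \sum_{j=1}^m\gamma_jz_j, \tag{3}$$
and define
$$h(y)=(\alpha-\beta)y+\delta,\qquad s_e=\alpha y_e-\beta y_{e+1}+\delta\quad(e\in[m-1]).$$
We regard $e$ as the edge joining $e$ and $e+1$ in a path on $[m]$.

**Theorem 3** *Let $\alpha,\beta,\gamma\ge0$. The inequality (3) is valid for $\mathcal Q$ if and only if $h(\min_t)\ge0$, $h(\max_t)\ge0$, and there exist $\varphi,\psi\ge0$, with $\psi_0=\varphi_m=0$, such that*
$$\varphi_e+\psi_e\ge s_e\quad(e\in[m-1]),\qquad \gamma_j+\psi_{j-1}+\varphi_j\le h(y_j)\quad(j\in[m]). \tag{4}$$

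*Proof.* The first two conditions say that $H\ge0$ on $B$, which settles the configurations avoiding $[m]$. Since $\alpha,\beta,\gamma\ge0$, it remains to check the intervals $I=\{u,\dots,v\}$ with their smallest boxes. We have $\alpha y_v-\beta y_u+\delta=\sum_{j=u}^vh(y_j)-\sum_{e=u}^{v-1}s_e$, so these conditions read
$$\sum_{e=u}^{v-1}s_e\ \le\ \sum_{j=u}^v\bigl(h(y_j)-\gamma_j\bigr)\qquad(1\le u\le v\le m). \tag{5}$$
Summing the inequalities (4) gives (5).

Conversely, assume (5). Consider the transportation problem in which each edge $e$ sends $s_e^+$ units to its two ends, and the vertex $j$ has capacity $h(y_j)-\gamma_j\ge0$. Any set of edges with positive supply is a union of vertex-disjoint paths, so (5) implies Hall's condition. A feasible shipment gives a solution of (4) with $\varphi_e+\psi_e=s_e^+$. □

**Theorem 4** *Let $\alpha,\beta,\gamma_1,\dots,\gamma_m>0$. The inequality (3) is valid and induces a facet of $\mathcal Q$ if and only if*

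- *(i) $h(\min_t)\ge0$ and $h(\max_t)\ge0$;*
- *(ii) one can choose an end $\sigma(e)\in\{e,e+1\}$ of each edge so that*
$$\gamma_j=h(y_j)-\sum_{e:\,\sigma(e)=j}s_e^+\qquad(j\in[m]);$$
- *(iii) at least two of the numbers $h(\min_t),s_1,\dots,s_{m-1},h(\max_t)$ are zero;*
- *(iv) every $y\in X_t$ with $h(y)>0$ equals some $y_j$ or lies in some $[y_e,y_{e+1}]$ with $s_e\ge0$;*
- *(v) either $h(\min_t)h(\max_t)=0$, or no side of $\mathcal X$ contains $\{j\in[m]:\gamma_j=h(y_j)\}$.*

*The statement transfers to $\mathcal P(\mathcal X,p,q)$ as in Theorem 2.*

*Proof.* Condition (i) is necessary by Theorem 3.

**Claim 1: Condition (ii) is necessary.** Fix $\alpha,\beta,\delta$, and let $D$ be the set of vectors $\gamma\in\mathbb R^m$ satisfying (5). The transportation argument does not use the sign of $\gamma$. It shows that $D=Y-\mathbb R^m_+$, where $Y$ is the image of the product of the segments $\{(\varphi_e,\psi_e)\ge0:\varphi_e+\psi_e=s_e^+\}$ under the map $(\varphi,\psi)\mapsto(h(y_j)-\psi_{j-1}-\varphi_j)_j$.

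If (3) induces a facet, then $\gamma$ is an extreme point of $D$. Otherwise it would be the midpoint of two distinct positive vectors of $D$, and (3) would be the average of two valid inequalities not proportional to it. So $\gamma$ is a vertex of $Y$, and hence the image of a vertex of the product. This is (ii). ◇

Assume from now on (i) and (ii), so that (3) is valid. The $y_j$ are distinct, as $y_e=y_{e+1}$ would give $\gamma_{\sigma(e)}\le0$. Also $h\not\equiv0$, so $Z$ consists of the boxes with $l_t=r_t=y$, where $y\in\{\min_t,\max_t\}$ and $h(y)=0$.

For each edge with $s_e>0$, draw an arc from $\sigma(e)$ to its other end. Every tight set is an interval since $\gamma>0$, and the slack of $I=\{u,\dots,v\}$ is
$$\sum_{e:\,\sigma(e)\in I}s_e^+-\sum_{e=u}^{v-1}s_e .$$
Hence the tight sets are the intervals that no arc leaves and that contain no edge with $s_e<0$.

**Claim 2: $\dim W=m+2$ if and only if (iii) holds.** In the coordinates $(z,l_t,r_t,1)$, set
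$$g_e=(0,y_{e+1},y_e,1),\qquad \omega_j=(\mathbf 1_{\{j\}},y_j,y_j,1)-\sum_{e:\,\sigma(e)=j,\ s_e>0}g_e .$$
Every tight interval $I=\{u,\dots,v\}$ satisfies
$$w(I)=\sum_{j\in I}\omega_j-\sum_{u\le e<v,\ s_e=0}g_e .$$
The set of vertices reachable from $j$ is tight and contains no edge with $s_e=0$. As the digraph is acyclic, induction gives $\omega_j\in W$ for all $j$. If $s_e=0$, then the union of the weak components of $e$ and $e+1$ is tight, so $g_e\in W$.

Thus $W$ is spanned by the $\omega_j$, the $g_e$ with $s_e=0$, and the vectors coming from $Z$. The points $(\min_t,\min_t)$, $(y_{e+1},y_e)$, and $(\max_t,\max_t)$ are pairwise distinct, and those that contribute are the ones on the line $H=0$. The claim follows. ◇

**Claim 3: Under (iii), the inequality is saturated if and only if (iv) and (v) hold.** The maximal tight sets arise by deleting the edges with $s_e<0$. Together with the description of $Z$, this shows that (iv) holds exactly when every point belongs to a tight configuration.

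If $Z\ne\emptyset$, then the condition on inactive variables holds, and so does (v). Suppose $Z=\emptyset$. Every tight configuration contains a vertex without outgoing arcs, that is, one with $\gamma_j=h(y_j)$, and each such vertex is a tight set by itself. So the condition on inactive variables says that no side in a coordinate $t'\ne t$ contains all these vertices. Nor can a side in the coordinate $t$ contain them, since by (iii) there are at least three and their values $y_j$ differ. ◇

The result now follows from Lemmas 1 and 2. □

The remaining cases give known inequalities. If $\beta=0<\alpha$, Claim 1 still applies, and $s_e=h(y_e)>0$ forces $\sigma(e)=e+1$. The tight sets are then the prefixes of $[m]$, and the conditions of Theorem 2 reduce to $h(\min_t)=0$ and $y_m=\max_t$. So the facets are the *star inequalities* of [3, 12],
$$r_t-{\min}_t\ \ge\ \sum_{j=1}^m(y_j-y_{j-1})z_j,\qquad {\min}_t=y_0<y_1<\dots<y_m={\max}_t. \tag{6}$$
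The case $\alpha=0<\beta$ is symmetric.

When its coefficients are positive, the facet in [15, Theorem 4] is the case of Theorem 4 in which $m=n$, no $s_e$ is negative, and all arcs point towards one vertex. For $\mathcal X=\{(i,i)\}_{i=1}^n$, the hypotheses of that theorem force $\alpha=\beta=\delta$ and yield one facet for each cluster and coordinate. Theorem 4 yields exponentially many for all $p\ge2$ and $q\ge1$. Among them is
$$r_t-l_t+2\ \ge\ 2z_1+\sum_{j=2}^m(i_j-i_{j-1})z_{i_j}$$
for every sequence $1=i_1<\dots<i_m=n$ with steps $1$ or $2$ and at least two steps equal to $2$.

## 5 A family of valid inequalities on several clusters

The construction in this section rests on a simple conflict: if one cluster contains a set $T$, then no other cluster meets $T$. We use facets of $\mathcal Q$ to detect these events linearly. The result is in the spirit of the lifted clique inequalities for set packing [17].

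For an affine function $f\ge0$ on $\mathcal Q$, let $\mathcal S(f)$ be the family of sets $S$ such that $f(S,b)=0$ for some configuration $(S,b)$. We denote by $(z_c,l_c,r_c)$ the variables of the cluster $c$.

**Theorem 5** *Let $k\ge2$, let $T\subseteq[n]$ with $|T|\ge2$, and let $i_2,\dots,i_k\in T$. Let $f_1\ge0,\dots,f_k\ge0$ induce facets of $\mathcal Q$, and suppose that*

- *(a) $\emptyset\in\mathcal S(f_c)$ for every $c\in[k]$;*
- *(b) $\{i\}\in\mathcal S(f_1)$ for every $i\in T$, and no set in $\mathcal S(f_1)$ has two elements of $T$;*
- *(c) for $c\ge2$, we have $T\in\mathcal S(f_c)$, and every set in $\mathcal S(f_c)$ that contains $i_c$ contains $T$.*

*Taking minima over configurations, define*
$$\varepsilon_1=\min_{|S\cap T|\ge2}\frac{f_1(S,b)}{|S\cap T|-1},\qquad \varepsilon_c=\min_{i_c\in S,\ T\not\subseteq S}f_c(S,b)\quad(c\ge2).$$
*Then the inequality*
$$\sum_{i\in T}z_{i1}+\sum_{c=2}^kz_{i_cc}\ \le\ 1+\sum_{c=1}^k\frac{f_c(z_c,l_c,r_c)}{\varepsilon_c} \tag{7}$$
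*involves all $k$ clusters and induces a facet of $\mathcal Q_k$. It also induces a facet of $\mathcal P(\mathcal X,p,q)$ whenever $p\ge k+2$ and $q\ge1$.*

*Proof.* The minima are taken over nonempty compact sets, and they are positive by (b) and (c). Set $u_1=\sum_{i\in T}z_{i1}$ and $u_c=z_{i_cc}$ for $c\ge2$, so that (7) reads $\sum_c(u_c-f_c/\varepsilon_c)\le1$.

Consider a feasible solution with sets $S_1,\dots,S_k$. Each term of this sum is at most $1$. The first can be positive only if $S_1$ meets $T$, and the term $c\ge2$ only if $T\subseteq S_c$. The sets are disjoint, so at most one term is positive and (7) is valid.

By (a), we can fix configurations $o_c$ with empty set and $f_c(o_c)=0$. In the solutions below, every cluster that is not mentioned takes the configuration $o_c$. The solution $(o_1,\dots,o_k)$ shows that the face $F$ of $\mathcal Q_k$ induced by (7) is proper. Write an arbitrary equation satisfied by $F$ as $\sum_cG_c=\lambda$, where $G_c$ is an affine function of the variables of the cluster $c$ with $G_c(o_c)=0$.

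**Claim 1: $G_c=\lambda u_c$ on every configuration with $f_c=0$.** Such a configuration has $u_c\in\{0,1\}$, by (b) when $c=1$. If $u_c=1$, it gives a solution in $F$ by itself, so $G_c=\lambda$.

Suppose $u_c=0$. If $c=1$, give the cluster $2$ a configuration with set $T$ and $f_2=0$. If $c\ge2$, give the cluster $1$ a configuration with set $\{i_c\}$ and $f_1=0$. In both cases the sets are disjoint and the solution lies in $F$. Hence $G_c+\lambda=\lambda$. ◇

Since $f_c$ induces a facet of the full-dimensional polytope $\mathcal Q$, Claim 1 gives $G_c=\lambda u_c-\mu_cf_c$ for some $\mu_c\in\mathbb R$.

**Claim 2: $\mu_c=\lambda/\varepsilon_c$ for every $c$.** A configuration attaining $\varepsilon_1$ has $f_1=\varepsilon_1(u_1-1)>0$ and gives a solution in $F$ by itself. Thus $\lambda u_1-\mu_1\varepsilon_1(u_1-1)=\lambda$, which settles the case $c=1$.

For $c\ge2$, a configuration attaining $\varepsilon_c$ has $u_c=1$ and misses some $i\in T$. Give the cluster $1$ a configuration with set $\{i\}$ and $f_1=0$. This solution lies in $F$, so $(\lambda-\mu_c\varepsilon_c)+\lambda=\lambda$. ◇

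The equation is therefore a multiple of (7), and $F$ is a facet. Each term $u_c-f_c/\varepsilon_c$ takes both values $0$ and $1$, so every cluster is involved. Finally, for each $i\in T$ the face contains a solution assigning only $i$. As $|T|\ge2$, the inequality is not a multiple of any constraint $\sum_{c\le k}z_{ic}\le1$, and Lemma 1 applies. □

The facets $f_c$ may involve different coordinates, and each may involve several. Already in one coordinate the family is large.

**Corollary 2** *Let $|X_t|\ge4$, $q\ge1$, and $2\le k\le p-2$. Then $\mathcal P(\mathcal X,p,q)$ has at least $2^{(k-1)(|X_t|-4)}$ facets that involve exactly the clusters $1,\dots,k$ and only the coordinate $t$.*

*Proof.* Let $T=\{i,i'\}$, where $x^i_t$ and $x^{i'}_t$ are the second and third smallest values of $X_t$. Take $f_1=r_t-l_t$. It induces a facet of $\mathcal Q$, because it induces a facet of $B$ and vanishes on $(\{j\},b(\{j\}))$ for every $j$.

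For $c\ge2$, let $i_c=i'$ and let $f_c$ be the slack of a star inequality (6) whose first two points are $i$ and $i'$. Conditions (a)–(c) hold. Each of the $|X_t|-4$ values strictly between $x^{i'}_t$ and $\max_t$ may be included or omitted in each star, and different choices give different supports in (7). □

For instance, take $d=1$, $x^1=1$, $x^2=2$, and $x^3=0$. The same construction with $k=2$ gives the facet
$$(r_{11}-l_{11})+r_{12}+1\ \ge\ z_{11}+z_{21}+z_{12}+2z_{22}.$$

## 6 Separation procedures

Theorem 3, applied with $m=n$, describes the valid inequalities (1) by $O(n)$ linear constraints in $(\alpha,\beta,\gamma,\delta,\varphi,\psi)$. Maximizing the violation under a bound on these variables gives an exact separation procedure of linear size. In [15], the exact linear program has quadratically many constraints and the linear-size one is heuristic.

We next treat all inequalities on two clusters. For one cluster, the idea of fixing an anchor point and taking a disjunction over anchors is due to [16]. We show that integrality survives the disjointness constraints between two clusters. We use Balas' theorem [4]: the convex hull of a union of polytopes has an extended formulation whose size is linear in the total size of their formulations.

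**Theorem 6** *The polytope $\mathcal Q_2$ has an extended formulation with $O(n^3d)$ variables and constraints, which can be constructed in polynomial time.*

*Proof.* Fix distinct anchors $a_1,a_2\in[n]$. Let $v_{t0}<\dots<v_{tm_t}$ be the elements of $X_t$, and let $\Delta_{tj}=v_{tj}-v_{t,j-1}$. For $c\in[2]$ and $j\in[m_t]$, take variables $z_{ic},\rho_{tjc},\lambda_{tjc}\in[0,1]$ subject to
$$\begin{gathered}
z_{a_11}=z_{a_22}=1,\qquad z_{i1}+z_{i2}\le1,\\
\rho_{t,j+1,c}\le\rho_{tjc},\qquad \lambda_{tjc}\le\lambda_{t,j+1,c}\qquad(j<m_t),\\
z_{ic}\le\rho_{tjc}\ \text{ if }x^i_t=v_{tj},\qquad z_{ic}\le\lambda_{tjc}\ \text{ if }x^i_t=v_{t,j-1},
\end{gathered} \tag{8}$$
and link them to the boxes by
$${\min}_t+\sum_j\Delta_{tj}\rho_{tjc}\le r_{tc}\le{\max}_t,\qquad {\min}_t\le l_{tc}\le{\max}_t-\sum_j\Delta_{tj}\lambda_{tjc}. \tag{9}$$
Every feasible solution with these anchors extends to a solution of (8)–(9). To see this, set $\rho_{tjc}=1$ exactly when $c$ has a point with $x^i_t\ge v_{tj}$, and $\lambda_{tjc}=1$ exactly when it has a point with $x^i_t\le v_{t,j-1}$.

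For the converse, replace each variable $y$ of the cluster $2$ in (8) by $1-y$. Every constraint becomes an integer bound or a comparison of two variables. The system is thus totally unimodular, and $(z,\rho,\lambda)$ is a convex combination of binary solutions of (8).

By (9), each box variable is a convex combination of its two bounds, which are affine in $(\rho,\lambda)$. Use the same two weights to define this variable in each binary solution. The resulting vectors average to the given point. In each of them, $l_{tc}\le x^i_t\le r_{tc}$ whenever $z_{ic}=1$, and the anchor then ensures $l_{tc}\le r_{tc}$. So they are feasible solutions.

Hence (8)–(9) is a formulation of size $O(nd)$ for the convex hull of the solutions with these anchors. If a cluster is empty, we replace its part of the system by $\{0\}\times B$. These cases give at most $(n+1)^2$ polytopes covering all feasible solutions, and Balas' theorem applies. □

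For $k,\tau\in\{1,2,\dots\}\cup\{\infty\}$, let $\mathcal F(k,\tau)$ be the family of valid inequalities for $\mathcal P(\mathcal X,p,q)$ that involve at most $\min\{k,p-1\}$ clusters and the box variables of at most $\tau$ coordinates. For $p\ge2$, the family (1) lies in $\mathcal F(1,1)$. In the separation problem, $k$ and $\tau$ are fixed, and the input consists of a rational instance and a rational point. We use the polynomial equivalence of separation and linear optimization over rational polytopes whose defining inequalities have polynomially bounded encoding length [11].

**Theorem 7** *The family $\mathcal F(k,\tau)$ can be separated in polynomial time if $k\le2$ or if both $k$ and $\tau$ are finite. In every other case separation is NP-hard under Turing reductions, for each fixed $q\ge0$.*

*Proof.* For $k\le2$ and $\tau=\infty$, apply Lemma 1 and Theorem 6 to each cluster or pair of clusters, noting that $\mathcal Q_1$ is a projection of $\mathcal Q_2$.

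If $k$ and $\tau$ are finite, there are polynomially many choices of clusters and coordinates, so it suffices to optimize over each corresponding projection. Some optimal solution has all its box endpoints in the sets $X_t$. We enumerate the at most $n^{2k\tau}$ tuples of such boxes and assign each point to its best admissible cluster, or to none.

For hardness, let $C$ be the polytope defined by $\mathcal F(k,\tau)$. It is described by facets of coordinate projections of $\mathcal P(\mathcal X,p,q)$, which have polynomial encoding length. A separation algorithm would therefore let us optimize over $C$. An inequality with the permitted support is valid for $C$ if and only if it is valid for $\mathcal P(\mathcal X,p,q)$. So it suffices to show that deciding its validity is coNP-hard.

**Case 1: $k\ge3$ and $\tau=\infty$.** Take a connected graph $G=(V,E)$, distinct terminals $a_1,a_2,a_3$, and an integer $0\le\kappa<|E|$. It is NP-complete to decide whether $V$ has a partition into three parts, one for each terminal, with at most $\kappa$ edges between parts [6].

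As in [15, Theorem 1], let $x^v\in\{0,1\}^E$ indicate the edges incident to $v$. Set $p=4$ and consider
$$\sum_{c=1}^3\sum_{e\in E}r_{ec}+2|E|\Bigl(|V|+3-\sum_{c=1}^3\sum_{v\in V}z_{vc}-\sum_{c=1}^3z_{a_cc}\Bigr)\ \ge\ |E|+\kappa+1 .$$
A feasible solution can violate this inequality only if the first three clusters partition $V$ and each $a_c$ lies in the cluster $c$. For such a partition, the least value of the left-hand side is $|E|$ plus the number of edges between parts. So the inequality is valid exactly when the answer is negative.

**Case 2: $k=\infty$.** We reduce from the unweighted maximum cut problem [10]. Let $G=(V,E)$ have edge set $E=[m]$ with $m\ge2$, and let $\kappa\ge0$. Take $\mathcal X=\{0,1\}\times[m]\subseteq\mathbb R^2$, with one cluster for each vertex and one further cluster. Consider
$$m\sum_{v\in V}(r_{1v}-l_{1v})+m+\kappa\ \ge\ \sum_{v\in V}\ \sum_{e\text{ incident to }v}\bigl(z_{(0,e),v}+z_{(1,e),v}\bigr).$$
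The right-hand side is at most $2m$, so the inequality holds if some cluster $v\in V$ contains points with both values of the first coordinate.

Otherwise, label each vertex by the value used in its cluster, arbitrarily if the cluster is empty. An edge contributes at most $2$ to the right-hand side if its ends have different labels, and at most $1$ otherwise. For every labeling, these bounds are attained simultaneously by a solution with $l_{1v}=r_{1v}$ for all $v\in V$. So the inequality is valid exactly when every cut of $G$ has at most $\kappa$ edges. □

## 7 Concluding remarks

For $p\ge2$ and $q\ge1$, the facets on one cluster are now characterized, and those in the family (1) are known in closed form. For several clusters we have given a large family of facets but not a complete description. Theorem 7 rules out an efficiently separable description from three clusters on, unless P = NP. For two clusters no such obstruction exists, and a description of $\mathcal Q_2$ in the original variables remains open.

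The inequalities studied here do not use the bound on the number of outliers, since a spare cluster can absorb the remaining points. Inequalities that exploit this bound must involve all $p$ clusters and call for other arguments. Finally, we have not run computational experiments, so the practical value of the inequalities (7) and of the linear-size separation procedure is still to be assessed.
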